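# A Fourier-Analytic Proof of the NP-Hardness of Learning Programs and Partial MCSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara (FOCS'22) proved that learning efficient programs and minimizing circuits for partial truth tables are NP-hard under randomized reductions, even approximately. We give a short proof of both theorems with all of their parameters.

One construction and one lemma serve for both. The target function is an inner product with random keys, restricted to a subspace, and the lower bound follows from Parseval's identity and a union bound. The Nisan–Wigderson generator, the derandomized XOR lemma, Uhlig's theorem, and the Kolmogorov-complexity extraction lemmas are not needed. The only non-elementary ingredients are low-error PCPs, from which the original proof also starts.

## 1 Introduction

This paper reproves the two main theorems of Hirahara [Hir22]. We state them in the next two subsections and then compare the proofs.

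### 1.1 PAC Learning

Ko [Ko91] asked how hard it is to decide whether a list of labeled examples is consistent with a short efficient program. He showed that no relativizing argument can prove this problem, MINLT, to be NP-hard. Hirahara established NP-hardness in the following strong form.

**Theorem 1.1** ([Hir22]). *For every constant $\delta>0$ there is $\epsilon=1/(\log\log n)^{O(1)}$ for which the following promise problem is NP-hard under randomized polynomial-time many-one reductions. An instance is a number $s$ and a circuit sampling a distribution $\mathcal E$ on $\{0,1\}^n\times\{0,1\}$.*

**Yes:** *Some polynomial-time program $M$ of size $s$, computing a linear function over $\mathrm{GF}(2)$, satisfies $\Pr_{(x,b)\sim\mathcal E}[M(x)=b]=1$.*

**No:** *Every program $M$ of size $sn^\epsilon$ satisfies $\Pr_{(x,b)\sim\mathcal E}[M(x)=b]\le\frac12+2^{-n^{1-\delta}}$.*

### 1.2 Meta-Complexity

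The Minimum Circuit Size Problem, MCSP [KC00], asks for the circuit complexity of a given truth table. In its partial variant MCSP\*, some entries are $*$ and may be filled in arbitrarily. The variants NC¹-MCSP\*, MKTP\*, and MINKT\* use other complexity measures (see Section 4.1).

**Theorem 1.2** ([Hir22]). *There is a constant $\epsilon>0$ for which the following promise problem is NP-hard under randomized polynomial-time many-one reductions. An instance is the truth table of $f\colon\{0,1\}^n\to\{0,1,*\}$, a number $s$, and a distribution $\mathcal D$ on $f^{-1}(\{0,1\})$.*

**Yes:** *Some $s$-time program of size $s$, and some circuit of size $s/\log s$ and depth $O(\log s)$, agree with $f$ on all of $f^{-1}(\{0,1\})$.*

**No:** *Every program of size $sn^\epsilon$ and every circuit of size $sn^\epsilon/\log s$ agrees with $f$ with probability at most $\frac12+n^{-\epsilon}$ under $\mathcal D$.*

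*Consequently, under the same reductions,* MCSP\*, NC¹-MCSP\*, MKTP\*, *and* MINKT\* *are NP-hard, even to approximate within a factor of $(\log L)^\epsilon$ on inputs of length $L$.*

The original proof has two stages. The first turns a PCP into a weighted monotone satisfiability problem, following Dinur and Safra [DS04]. The second attaches a random key to each variable and uses the keys to encrypt the shares of a secret. It then shows that a small program "knows" too few keys to recover the secret. Hirahara and Moshkovitz [HM23] gave a simplified proof for MCSP\*, the simplest earlier one we know of. Its new ingredient is a regularization theorem for PCPs, which removes the weights from the first stage.

We keep Hirahara's plan and the Dinur–Safra argument. We need no regularization beyond duplicating variables, and we replace the machinery of the second stage as follows.

| Task | In [Hir22] | Here |
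|---|---|---|
| Find the keys a program knows | Hybrid argument, derandomized reconstruction, Kolmogorov complexity | Parseval's identity |
| Reach logarithmic input length | Nisan–Wigderson generator and designs [NW94] | Short keys |
| Encode the keys locally | Derandomized XOR lemma [IW97] | Disjoint copies of the instance |
| Build the circuit in the Yes case | Uhlig's theorem [Uhl74] | One table lookup |

No lemma of [Hir22] or [HM23] is used.

## 2 An Overview of the Proofs

**Notation.** We write $[w]=\{1,\dots,w\}$, identify $\{0,1\}$ with $\mathbb F_2$, and write $\langle\cdot,\cdot\rangle$ for the inner product modulo 2. Logarithms are binary. For $H\colon\mathbb F_2^r\to\{\pm1\}$, let $\widehat H(\xi)=\mathbb E_x[H(x)(-1)^{\langle\xi,x\rangle}]$. Parseval's identity states that $\sum_\xi\widehat H(\xi)^2=1$.

### 2.1 Learning Programs

Vertex cover already shows the mechanism. Give each vertex $u$ a random nonzero key $y_u\in\mathbb F_2^\ell$. For an edge $e=(u,u')$, define $f(e,x_1,x_2)$ to be the common value of $\langle y_u,x_1\rangle$ and $\langle y_{u'},x_2\rangle$ if they agree, and $*$ otherwise. The keys of a vertex cover suffice to compute $f$.

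Conversely, the correlation of any $\pm1$-valued function $H$ with $(-1)^{f(e,\cdot)}$, on the inputs where $f$ is defined, is exactly
$$\widehat H(y_u,0)+\widehat H(0,y_{u'}).$$
If this is large, then sampling $\xi$ with probability $\widehat H(\xi)^2$ has a good chance of revealing the key of an endpoint. A hypothesis fixed in advance can guess $k$ random keys this well only with probability $2^{-\Omega(k\ell)}$. A union bound therefore handles all programs of size up to a constant times $k\ell$.

To obtain a large gap, we replace edges by the constraints of a PCP. For Theorem 1.1 we combine all constraints into one, which makes the target linear.

### 2.2 Partial MCSP

For Theorem 1.2 the input names one constraint. If that constraint involves $w$ inner products, the argument works as soon as $\ell\ge8w$, regardless of the number of constraints. For an instance of length $N$ we can thus take $w,\ell=O(\sqrt{\log N})$, and the truth table has polynomial size.

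With such short keys, describing the constraints could cost more than storing the keys. We therefore take polynomially many copies with independent keys. The constraints are described once, and each input needs the keys of only one copy.

**Sources of the ideas.** Random keys, inner-product encodings, and the set of keys known to a program come from [Hir22]. Our construction for Theorem 1.1 is a close variant of the one there. The tests of Section 5 are monotone span programs [KW93], the objects behind linear secret sharing. Expressing a disjunction by a parity condition goes back at least to [ABSS97]. Parseval's identity is the standard way to bound list sizes for the Hadamard code (cf. [GL89]), and decoding by sampling from the Fourier spectrum is borrowed from Håstad [Hås01]. Fourier arguments against junta hypotheses appear in [BGGS16]. Our contributions are Lemma 6.2 and its use with many short keys.

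## 3 Open Problems

**MCSP.** The undefined entries of $f$ are what allow different sets of keys to compute it. We do not know how to remove them.

**Larger gaps.** Hirahara asks for the factor $n^{1-o(1)}$ in Theorem 1.1. Our gap is at most $w$, while $n\ge w\ell\ge8w^2$, so our analysis cannot exceed $\sqrt n$.

**Organization.** Section 4 fixes the models and states the PCP theorems. Section 5 turns a PCP into a family of tests, and Section 6 proves the main lemma. Sections 7 and 8 set the parameters for the two theorems.

## 4 Preliminaries

### 4.1 Programs and Circuits

A program is a binary string run on a fixed efficient universal machine, and its size is its length. As in [ABKMR06; Hir22], the machine has random access to the program. If a program fails to return a bit on some input, we regard its output as 0, which can only increase its agreement with a target. Circuits have fan-in two. "Size $t$" means size at most $t$.

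There are fewer than $2^{t+1}$ programs of size $t$, and $n$-input circuits of size $t$ compute at most $(t+n)^{O(t)}$ functions. Our lower bounds use nothing else about either model.

Given a partial truth table, MCSP\* asks whether some completion has a circuit of a given size $\theta$. NC¹-MCSP\* also requires depth at most a large fixed constant times $\log\theta$. MINKT\* minimizes the size of a program that returns any requested bit of a completion within a given time bound, and MKTP\* minimizes size plus time. Thresholds and time bounds are written in unary.

**Fact 4.1** (cf. [Mul56]). *Every Boolean function of $r$ bits has a circuit of size $O(2^r/r)$ and depth $O(r)$.*

*Proof.* Assume $r\ge4$ and let $e=\lfloor\log r\rfloor-1$. There are at most $2^{r/2}$ functions of the last $e$ bits. Compute each with $O(r)$ gates. Select the appropriate one by a binary tree of multiplexers controlled by the first $r-e$ bits, using $O(2^{r-e})=O(2^r/r)$ gates. ∎

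### 4.2 Low-Error PCPs

A *constraint system* has variables over an alphabet $[q]$ and $m$ constraints, where $m$ is a power of two. Each constraint is given by $D$ distinct variables and a list of its $R$ satisfying assignments, with repetitions allowed. Every variable occurs in some constraint. The *value* is the largest fraction of constraints that one assignment satisfies.

**Theorem 4.2.** *For each of the following settings, there is a polynomial-time map from SAT instances of length $N$ to constraint systems. Satisfiable instances are mapped to value 1, and unsatisfiable ones to value at most $\beta$.*

(a) ([RS97; AS03]) *$\beta=(\log N)^{-\gamma}$, $q\le\beta^{-c}$, and $R\le q^D$. Here $c,D\ge1$ are absolute constants and $\gamma\in(0,1]$ is any constant.*

(b) ([DHK15, Theorem 5.1]) *$\beta=N^{-1/(\log\log N)^{O(1)}}$, $D=O(\log\log N)$, and $q,R\le N^{O(1)}$.*

Part (a) is a proved case of the Sliding Scale Conjecture; see [DHK15, Section 1] for this formulation. In (b), the verifier has the projection property: the first answer determines the others, so the accepting answers can be listed in polynomial time.

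The format above loses no generality. There is one constraint for each random string of the verifier, and dummy variables and repetitions make $D$ and $R$ uniform. If some constraint has no satisfying assignment, then the SAT instance is unsatisfiable and our reductions output a fixed No instance. We assume throughout that $N$ is sufficiently large.

## 5 Affine Tests

**Definition 5.1.** A *test* of width $w$ over a finite set $I$ is a pair $(\kappa,V)$, where $\kappa\colon[w]\to I$ is any map and $V\subseteq\mathbb F_2^w$ is a nonempty affine subspace, given by a point and a basis. A set $A\subseteq I$ *passes* the test if there is $v\in V$ such that $\kappa(p)\in A$ whenever $v_p=1$. We call such a $v$ a *witness*.

The next lemma is the argument of Dinur and Safra [DS04], expressed with tests.

**Lemma 5.2.** *From a constraint system $\Psi$ one can compute in polynomial time a number $\nu\le2Dm$, a set $I$ of size $\nu q$, and $m^2$ tests of width $RD$ over $I$, with the following properties.*

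**Completeness:** *If $\Psi$ has value 1, then some set of size $\nu$ passes all tests.*

**Soundness:** *If $\Psi$ has value at most $g^{-4D}$, where $g\ge2D$, then every $A\subseteq I$ passes at most a fraction $\frac1g+\frac{|A|}{g^2\nu}$ of the tests.*

*Proof.* We first balance the degrees. Let $\deg(u)$ be the number of constraints containing the variable $u$, and round it up to a power of two $d_u$, which divides $m$. Replace $u$ by the variables $(u,0),\dots,(u,d_u-1)$. For each $t\in[m]$, include a copy of $\Psi$ in which each $u$ is renamed $(u,t\bmod d_u)$.

The resulting system $\Psi'$ has $m^2$ constraints and $\nu=\sum_ud_u\le2Dm$ variables. It has the same value as $\Psi$: no assignment does better on any one copy, and giving all versions of $u$ the same optimal symbol does equally well. Each version of $u$ occurs in $\deg(u)\cdot m/d_u\le m$ constraints, that is, in at most a fraction $1/m\le2D/\nu$ of them. From now on, variables and constraints are those of $\Psi'$.

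Let $I$ be the set of pairs (variable, symbol). Consider a constraint on $u_1,\dots,u_D$ with satisfying assignments $\sigma_1,\dots,\sigma_R$. Its test has coordinates $[R]\times[D]$ and is defined by
$$\kappa(r,d)=(u_d,\sigma_r(u_d)),\qquad V=\{\mathbf 1_{T\times[D]}:T\subseteq[R],\ |T|\text{ odd}\}.$$
Write $A(u)=\{a:(u,a)\in A\}$. Singletons have odd size and odd sets are nonempty. Hence $A$ passes this test exactly when some $\sigma_r$ lies in $A(u_1)\times\dots\times A(u_D)$. Completeness follows by taking $A$ to be the graph of a satisfying assignment.

For soundness, call a constraint *heavy* if $\sum_d|A(u_d)|>2Dg^2$. The average of this sum over the constraints is at most $2D|A|/\nu$. By Markov's inequality, at most a fraction $|A|/(g^2\nu)$ of the constraints are heavy.

Now assign to each $u$ an independent uniform element of $A(u)$, or any symbol if $A(u)$ is empty. A constraint that is not heavy, and whose test $A$ passes, is satisfied with probability at least $(2Dg^2)^{-D}\ge g^{-3D}$. Since the value is at most $g^{-4D}$, such constraints form a fraction at most $g^{-D}\le1/g$. ∎

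## 6 A Fourier Extraction Lemma

Let $(\kappa_j,V_j)$, for $j\in\{0,1\}^a$, be tests of width $w$ over $I$. We allow $a=0$, which means a single test. Fix a key length $\ell$ and put $n=a+w\ell$.

**Definition 6.1.** Choose independent uniform *keys* $y_i\in\mathbb F_2^\ell\setminus\{0\}$ for $i\in I$. For $v\in V_j$, let
$$\xi_{j,v}=\big(v_1y_{\kappa_j(1)},\dots,v_wy_{\kappa_j(w)}\big)\in(\mathbb F_2^\ell)^w .$$
Let $X_j$ be the linear subspace of those $x\in(\mathbb F_2^\ell)^w$ for which $\langle\xi_{j,v},x\rangle$ is the same for all $v\in V_j$. Define $f\colon\{0,1\}^n\to\{0,1,*\}$ by letting $f(j,x)$ be this common value if $x\in X_j$, and $*$ otherwise. The distribution $\mathcal D$ chooses $j$ uniformly and then $x$ uniformly from $X_j$.

Gaussian elimination gives a basis of each $X_j$. Hence a circuit that samples $\mathcal D$ exactly, together with the value of $f$, can be built in polynomial time. The keys can be drawn by rejection sampling, with exponentially small failure probability.

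If $A$ passes test $j$ with witness $v$, then
$$f(j,x)=\sum_{p:\,v_p=1}\langle y_{\kappa_j(p)},x_p\rangle\qquad\text{for all }x\in X_j,\tag{1}$$
and the right side uses only keys indexed by $A$. The main lemma is a converse: if many keys are needed to pass the tests, then no small class of hypotheses approximates $f$.

**Lemma 6.2.** *Suppose that every set of size at most $k$ passes at most a fraction $\eta$ of the tests, that $\ell\ge8w$, and that $k\ell\ge12|I|$. Let $\mathcal H$ be a set of at most $2^{k\ell/5}$ functions $\{0,1\}^n\to\{0,1\}$, fixed before the keys are chosen. Then, with probability at least $1-2^{-k\ell/20}$ over the keys, every $h\in\mathcal H$ satisfies*
$$\Pr_{(j,x)\sim\mathcal D}[h(j,x)=f(j,x)]\le\frac12+\frac{\eta+2^{-\ell/8}}2 .$$

*Proof.* Fix $h\in\mathcal H$ and put $H_j(x)=(-1)^{h(j,x)}$.

**The keys that $h$ knows.** Consider the following experiment, which does not depend on the keys. Choose $j$ and $p\in[w]$ uniformly and independently. Choose $\zeta=(\zeta_1,\dots,\zeta_w)\in(\mathbb F_2^\ell)^w$ with probability $\widehat{H_j}(\zeta)^2$; by Parseval's identity this is a distribution. We view $\zeta_p$ as a guess for the key with index $\kappa_j(p)$.

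Let $\mu_i$ be the distribution of $\zeta_p$ conditioned on $\kappa_j(p)=i$, or the uniform distribution if this event is impossible. Define
$$A=\{i\in I:\mu_i(y_i)\ge2^{-\ell/2}\}.$$

**Few keys are known.** At most $2^{\ell/2}$ strings have $\mu_i$-probability at least $2^{-\ell/2}$. Over the choice of keys, the events $i\in A$ are therefore independent, each of probability at most $2^{\ell/2}/(2^\ell-1)\le2^{-\ell/3}$. A union bound over subsets of $I$ gives
$$\Pr[|A|>k]\le2^{|I|}\,2^{-k\ell/3}\le2^{-k\ell/4}.$$
So, with probability at least $1-2^{-k\ell/20}$, we have $|A|\le k$ for every $h\in\mathcal H$. Fix such keys.

**Correlation is a sum of Fourier coefficients.** Let $\rho_j=\mathbb E_{x\sim X_j}[H_j(x)(-1)^{f(j,x)}]$. The map $v\mapsto\xi_{j,v}$ is linear, and it is injective because the keys are nonzero. Thus the vectors $\xi_{j,v}$, for $v\in V_j$, are distinct and form a coset of a subspace $W$ with $|W|=|V_j|$. Moreover, $X_j=W^\perp$ has density $1/|V_j|$.

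The sum $\sum_{v\in V_j}(-1)^{\langle\xi_{j,v},x\rangle}$ equals $|V_j|(-1)^{f(j,x)}$ on $X_j$ and vanishes elsewhere. Multiplying by $H_j(x)$ and averaging over all $x$ gives
$$\rho_j=\sum_{v\in V_j}\widehat{H_j}(\xi_{j,v}).\tag{2}$$

**Failed tests contribute little.** Let $F$ be the set of tests that $A$ does not pass. In the experiment, consider the event
$$\kappa_j(p)\notin A\quad\text{and}\quad\zeta_p=y_{\kappa_j(p)}.$$
By the definition of $A$, its probability is at most $2^{-\ell/2}$. If $j\in F$ and $\zeta=\xi_{j,v}$ for some $v\in V_j$, then $v$ is not a witness, so the event occurs for at least one of the $w$ choices of $p$. Hence
$$\mathbb E_j\Big[\mathbf 1_{j\in F}\sum_{v\in V_j}\widehat{H_j}(\xi_{j,v})^2\Big]\le w\,2^{-\ell/2}.$$
By (2), Cauchy–Schwarz, and $|V_j|\le2^w$,
$$\mathbb E_j[\mathbf 1_{j\in F}\,\rho_j^2]\le2^w w\,2^{-\ell/2}\le2^{2w-\ell/2}\le2^{-\ell/4}.$$
It follows that $\mathbb E_j[\mathbf 1_{j\in F}\,\rho_j]\le2^{-\ell/8}$.

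Since $|A|\le k$, at most a fraction $\eta$ of the tests lie outside $F$, and each has $\rho_j\le1$. Therefore $\mathbb E_j[\rho_j]\le\eta+2^{-\ell/8}$. The agreement of $h$ with $f$ under $\mathcal D$ is $\frac12+\frac12\mathbb E_j[\rho_j]$, which proves the lemma. ∎

## 7 NP-Hardness of Learning Programs

*Proof of Theorem 1.1.* We may assume $\delta<1$. Apply Theorem 4.2(b) and Lemma 5.2 to a SAT instance of length $N$. Put
$$g=\beta^{-1/(4D)}=N^{1/(\log\log N)^{O(1)}},$$
so that $g\ge2D$.

Combine the $m^2$ tests into a single test by concatenating the maps $\kappa_j$ and taking $V=\prod_jV_j$. A set passes this test exactly when it passes all the original ones. Its width is $w=m^2RD=N^{O(1)}$. Set
$$\ell=(Nwq)^{\lceil2/\delta\rceil},\qquad n=w\ell,\qquad s=2\nu\ell .$$
Apply Definition 6.1 with $a=0$. Output $s$ and the distribution $\mathcal E$ of $(x,f(x))$ for $x\sim\mathcal D$. This takes polynomial time, and $N\le n\le N^{O(1)}$.

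**Completeness.** If the instance is satisfiable, a set of size $\nu$ passes the test. The right side of (1) is then a linear function that agrees with $f$. A program for it stores $\nu$ keys and records, for each $p\in[w]$, which of them to use, if any. Its size is $\nu\ell+O(w\log N)\le s$, and it runs in polynomial time.

**Soundness.** If the instance is unsatisfiable, a set of size at most $k=g\nu$ passes at most a fraction $2/g<1$ of the original tests, so it fails the combined test. Also $\ell\ge8w$ and $k\ell\ge12\nu q=12|I|$. Thus Lemma 6.2 applies with $\eta=0$.

Let $\mathcal H$ consist of the functions computed by programs of size $sg/20=k\ell/10$. There are at most $2^{k\ell/5}$ of them. With probability $1-o(1)$, all have agreement at most $\frac12+2^{-\ell/8}$.

Since $w\le\ell^{\delta/2}$, we have $n^{1-\delta}\le\ell^{1-\delta/2}\le\ell/8$. Since $\log n=\Theta(\log N)$, we have $g/20\ge n^\epsilon$ for some $\epsilon=1/(\log\log n)^{O(1)}$. The output is therefore a No instance. ∎

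**Remark 7.1.** An instance of the binary nearest codeword problem is itself a single test: take $\kappa$ to be the identity and $V$ to be the coset of the code containing the received word. Polynomial-factor NP-hardness for that problem was obtained in 2026 by OpenAI, as reported in [Gao26]. Starting from a gap $g=w^{\Omega(1)}$ and taking $\ell=w^{\lceil2/\delta\rceil}$, the same proof gives Theorem 1.1 with a constant $\epsilon=\Omega(\delta)$. Nothing else in this paper depends on that result.

## 8 NP-Hardness of Partial MCSP

*Proof of Theorem 1.2.* Apply Theorem 4.2(a) with $\gamma=1/(3cD)$, followed by Lemma 5.2. Then $q^D\le(\log N)^{1/3}$, so the tests have width $w=RD\le\sqrt{\log N}$. Put
$$g=\beta^{-1/(4D)}=(\log N)^{\gamma/(4D)},\qquad \ell=8\big\lceil\sqrt{\log N}\,\big\rceil,\qquad \epsilon=\frac{\gamma}{8D}.$$
Let $\lambda$ be the least power of two that is at least $N^{c_1}$, and let $s=c_2\lambda\nu\ell$. The constants $c_1$ and $c_2$ are chosen below.

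Take $\lambda$ disjoint copies of the family of tests. That is, the new index set is $[\lambda]\times I$, and test $(z,j)$ consists of the map $p\mapsto(z,\kappa_j(p))$ and the subspace $V_j$. Apply Definition 6.1 and output $(f,s,\mathcal D)$. An input of $f$ is a triple $(z,j,x)$, of length
$$n=\log\lambda+2\log m+w\ell=\Theta(\log N).$$
The entire truth table can therefore be written in polynomial time.

**Completeness.** Suppose that $A\subseteq I$ has size $\nu$ and passes every test, and fix a witness for each $j$. Consider the table with $\lambda$ rows
$$Y(z)=(y_{(z,i)})_{i\in A}\in\{0,1\}^{\nu\ell}.$$
By (1), every defined value $f(z,j,x)$ equals $E(Y(z),j,x)$ for one fixed circuit $E$. This circuit evaluates the sum in (1) for each of the $m^2$ tests and selects the $j$-th result. It has size $O(m^2w\ell)$ and depth $O(\log N)$, and it does not depend on $\lambda$.

Our program stores $Y$ and $E$, reads row $z$, and evaluates $E$. Both its running time and its size apart from the table are at most a fixed polynomial in $|E|+\nu\ell+\log\lambda$. Choose $c_1$ so that this bound is at most $\lambda$, and so that $|E|+\nu\ell\le\sqrt\lambda$. For $c_2\ge2$, the program has size and running time at most $s$.

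Our circuit computes each of the $\nu\ell$ bits of $Y(z)$ by Fact 4.1 and then applies $E$. Its size is
$$O(\nu\ell\cdot\lambda/\log\lambda)+|E|=O(\lambda\nu\ell/\log\lambda),$$
and its depth is $O(\log\lambda)$. Since $\lambda\le s\le\lambda^2$, the depth is $O(\log s)$, and the size is at most $s/\log s$ once $c_2$ is large enough.

**Soundness.** Suppose that the SAT instance is unsatisfiable. Let $A\subseteq[\lambda]\times I$ have size at most $k=g\lambda\nu$, and let $A_z$ be its part in copy $z$. By Lemma 5.2, the fraction of tests that $A$ passes is at most
$$\mathbb E_z\Big[\frac1g+\frac{|A_z|}{g^2\nu}\Big]\le\frac2g .$$
Also $\ell\ge8w$ and $k\ell\ge12\lambda\nu q$. Thus Lemma 6.2 applies with $\eta=2/g$.

Let $\mathcal H$ consist of the functions computed by programs of size $sn^\epsilon$ or by circuits of size $sn^\epsilon/\log s$. Since $n\le s$ and $n^\epsilon=\Theta(\sqrt g)$, the counting bounds of Section 4.1 give
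$$\log|\mathcal H|=O(sn^\epsilon)=O(\lambda\nu\ell\sqrt g)\le k\ell/5 .$$
With probability $1-o(1)$, every $h\in\mathcal H$ therefore has agreement at most
$$\frac12+\frac1g+2^{-\ell/8}\le\frac12+n^{-\epsilon}.$$

**The four minimization problems.** In the Yes case, $f$ has a completion with a circuit of size $s/\log s$ and logarithmic depth. It also has a completion whose bits are computed by a program of size and time $O(s)$. In the No case, every completion requires circuits of size more than $sn^\epsilon/\log s$, whatever their depth. It also requires programs of size $\Omega(sn^\epsilon)$, whatever their running time.

This is a gap of $\Omega(n^\epsilon)$ for each of MCSP\*, NC¹-MCSP\*, MKTP\*, and MINKT\*, the last with time bound $O(s)$. The instances have length $L=2^{\Theta(n)}$, so the gap exceeds $(\log L)^{\epsilon/2}$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

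## References

[ABKMR06] E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek, and D. Ronneburger. "Power from Random Strings". In: *SIAM J. Comput.* 35.6 (2006).

[ABSS97] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. "The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations". In: *J. Comput. Syst. Sci.* 54.2 (1997).

[AS03] S. Arora and M. Sudan. "Improved Low-Degree Testing and its Applications". In: *Combinatorica* 23.3 (2003).

[BGGS16] A. Bhattacharyya, A. Gadekar, S. Ghoshal, and R. Saket. "On the Hardness of Learning Sparse Parities". In: *ESA*. 2016.

[DHK15] I. Dinur, P. Harsha, and G. Kindler. "Polynomially Low Error PCPs with polyloglog n Queries via Modular Composition". In: *STOC*. 2015. Full version: arXiv:1505.06362.

[DS04] I. Dinur and S. Safra. "On the hardness of approximating label-cover". In: *Inf. Process. Lett.* 89.5 (2004).

[Gao26] S. Gao. "Mathematics and Efficiency of Song's CVP Hardness Reduction". arXiv:2610.39211 (2026).

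[GL89] O. Goldreich and L. A. Levin. "A Hard-Core Predicate for all One-Way Functions". In: *STOC*. 1989.

[Hås01] J. Håstad. "Some optimal inapproximability results". In: *J. ACM* 48.4 (2001).

[Hir22] S. Hirahara. "NP-Hardness of Learning Programs and Partial MCSP". In: *FOCS*. 2022. Full version: ECCC TR22-119.

[HM23] S. Hirahara and D. Moshkovitz. "Regularization of Low Error PCPs and an Application to MCSP". In: *ISAAC*. 2023.

[IW97] R. Impagliazzo and A. Wigderson. "P = BPP if E Requires Exponential Circuits: Derandomizing the XOR Lemma". In: *STOC*. 1997.

[KC00] V. Kabanets and J.-Y. Cai. "Circuit minimization problem". In: *STOC*. 2000.

[Ko91] K.-I Ko. "On the Complexity of Learning Minimum Time-Bounded Turing Machines". In: *SIAM J. Comput.* 20.5 (1991).

[KW93] M. Karchmer and A. Wigderson. "On Span Programs". In: *Structure in Complexity Theory Conference*. 1993.

[Mul56] D. E. Muller. "Complexity in Electronic Switching Circuits". In: *IRE Trans. Electronic Computers* EC-5 (1956).

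[NW94] N. Nisan and A. Wigderson. "Hardness vs Randomness". In: *J. Comput. Syst. Sci.* 49.2 (1994).

[RS97] R. Raz and S. Safra. "A Sub-Constant Error-Probability Low-Degree Test, and a Sub-Constant Error-Probability PCP Characterization of NP". In: *STOC*. 1997.

[Uhl74] D. Uhlig. "On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements". In: *Math. Notes Acad. Sci. USSR* 15.6 (1974).
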